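# Three Attempts per Sample Are Optimal for Regenerating Flow-Lines with Fixed Timing at Light Effective Load

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the sensor-actuator model of Sinha and Roy, a flow-line that misses a deadline is reset and tries again. Their scheduler never uses this mechanism, because conflicting deadlines are extended. We ask how many attempts a sample needs when no deadline may be extended. We consider $M$ flow-lines with arbitrary fixed setup times, deadlines and reset times. They share a reliable channel under an offline controller that may idle. Suppose that the offered load is at most $2^{-49}$ and that each flow-line with a one-slot deadline has coprime sampling and retry periods. We prove that, whatever $M$ is, every sample after the first of each flow-line can be delivered within three attempts. As the load tends to zero, the guaranteed average tends to two attempts. Both numbers are optimal, already for three flow-lines of arbitrarily small load. In contrast, every work-conserving policy can be forced to use $M$ attempts, and without coprimality no constant number of attempts suffices.**

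## I. INTRODUCTION

A control loop can often survive the loss of one sensor update, but a long run of losses leaves its plant unattended. In an industrial wireless sensor-actuator network, the length of such a run depends on the scheduler and on the time that a broken loop takes to restart.

### A. Background and Motivation

Sinha and Roy [1] model this restart explicitly. A sensor that is served sleeps for a *setup time*. A sensor that misses its deadline hibernates for a *reset time* and returns with its *attempt number* raised by one. Each decision of the controller therefore changes the times of future requests.

Their policy, deadline-aware highest latency first (HLF-D) [1], [2], runs together with a conflict avoidance mechanism, which postpones all but one of any deadlines that expire together. Under HLF-D the attempt number thus never exceeds one. A physical deadline, however, need not be negotiable. This suggests the following question.

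*If deadlines cannot be extended, how many attempts must a sample be allowed in a lightly loaded network?*

A constant answer is not obvious. By the Chinese remainder theorem, $M$ undisturbed flow-lines with pairwise coprime periods eventually all request the same slot, however long the periods are.

### B. Related Literature

Limits on consecutive deadline misses are studied in $(m,k)$-firm scheduling [3]. There, a miss does not shift the later releases of a task.

Our question is also a problem of packing integer sequences with restricted gaps. Pinwheel scheduling bounds each gap from above, and Kawamura [4] proves that density $5/6$ suffices. Papers [5] and [6] bound the ratio of the longest gap to the shortest. In these results the number of permitted gap values grows with the period. Reference [7] treats periodic tasks with slack, proving NP-hardness and conditions for two tasks. Paper [8] trades jitter against longer periods, and [9] packs finite exact progressions. To our knowledge, no published density condition that is independent of the number of tasks and their periods guarantees a packing with a bounded number of prescribed gap values.

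Two of our ingredients come from earlier work. Refining a solution scale by scale with the local lemma goes back to Leighton, Maggs and Rao [10]; see also Feige [11]. Theorem-IV translates a construction of Green and Ruzsa [12, Secs. 4–5] into scheduling terms, and we claim no novelty for that construction. The related problem of distinct multiples in intervals is studied in [13].

### C. Contribution

For a reliable channel, fixed timing parameters and offline control, we prove the following. The upper bounds exempt the first sample of each flow-line and use the effective load $\lambda$ defined in (2).

- *Three attempts suffice when $\lambda\le2^{-48}$, and the guaranteed average tends to two as $\lambda\to0$ (Theorem-I).*
- *Neither number can be lowered at any positive load (Theorem-II).*
- *For any $\lambda<1$, a number of attempts depending only on $\lambda$ suffices (Theorem-III).*
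- *A small offered load alone gives no constant bound (Theorem-IV).*

In arithmetic terms, let $(p_1,r_1),\dots,(p_M,r_M)$ be coprime pairs of positive integers with $\sum_i1/(p_i+r_i)\le2^{-48}$. Then there are $M$ disjoint infinite integer sequences, the $i$-th having all its gaps in $\{p_i,\ p_i+r_i,\ p_i+2r_i\}$. If only the first two gap values are allowed, the statement is false for every positive density bound.

### D. Organization

Sec. II gives the model, and Sec. III represents schedules as paths in corridors. Sec. IV defines the policy and proves the theorems. Sec. V compares the policy with work-conserving ones, and Sec. VI concludes.

### E. Notation

Flow-lines, or simply lines, are indexed by $i=1,\dots,M$, and the samples of a line by $n=0,1,2,\dots$. The index $i$ is omitted when one line is discussed.

## II. SYSTEM MODEL

We use the model of [1] with the channel always ON and without conflict avoidance. Line $i$ has a fixed setup time $c_i\ge0$, relative deadline $D_i\ge1$ and reset time $RS_i\ge0$, all integers. Its *sampling period* and *retry period* are

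$$p_i=c_i+1,\qquad r_i=D_i+RS_i .$$

The first sample of line $i$ arrives in a given slot $\phi_i$. For a sample that arrives in slot $t$, attempt number $\xi\ge1$ consists of the slots

$$t+(\xi-1)r_i+\{0,1,\dots,D_i-1\}. \tag{1}$$

If the sample is served in none of them, the attempt *fails*, and the line hibernates until the next attempt. If it is served in slot $t'$, the next sample arrives in slot $t'+p_i$.

The controller knows all parameters and serves at most one sample per slot. It may leave a slot unused.

Put $g_i=\gcd(p_i,r_i)$. Let $\gamma_i=g_i$ if $D_i=1$, and $\gamma_i=\min(g_i,2)$ if $D_i\ge2$. The *offered load* and the *effective load* are

$$\rho=\sum_{i=1}^M\frac1{p_i},\qquad \lambda=\sum_{i=1}^M\frac{\gamma_i}{p_i+r_i}. \tag{2}$$

If every line with $D_i=1$ has $g_i=1$, then $\lambda\le2\rho$.

**Objective:** minimize the largest number of attempts used by a sample other than the first of its line.

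The exemption is needed because the initial state is arbitrary. If $M$ lines with $D_i=1$ and a common retry period start in the same slot, one of their first samples needs at least $M$ attempts.

## III. MATHEMATICAL FORMULATIONS

For each line define $m=\lceil(p+r)/\gamma\rceil$, so that $\sum_i1/m_i\le\lambda$. Define also

$$C(n)=\begin{cases}\phi+np&\text{if }\gamma=g,\\ \phi+np+\lfloor ng/r\rfloor&\text{otherwise.}\end{cases}$$

The second case occurs only when $D\ge2$ and $g\ge3$. Thus $C(n+1)-C(n)$ equals $p$, or possibly $p+1$ when $D\ge2$.

A *cell* of the line is a pair $(n,h)$ of nonnegative integers. It lies in *row* $n$, and its *slot* is $C(n)+hr$. Choose one cell $(n,h(n))$ per row, with $h$ nondecreasing. By (1), serving sample $n$ in the slot of its cell is legal for this line, and

$$\text{sample } n+1 \text{ uses } 1+h(n+1)-h(n) \text{ attempts.} \tag{3}$$

We must make these choices so that different lines use different slots.

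The *corridor* with real *guide* $f(n)$ and real *width* $w$ is the set of cells satisfying

$$f(n)\le h<f(n)+w .$$

It *covers* the slots of its cells. For a slope $\sigma\ge1$, the *initial corridor* has guide $\sigma n$ and width $m$. Every corridor used below lies inside the initial one.

**Lemma-I:** *Distinct cells of an initial corridor have distinct slots.*

**Proof:** Suppose that $(n,h)$ and $(n',h')$ are distinct cells with the same slot. Their rows differ, so let $d=n'-n>0$. Then $C(n')\equiv C(n)\pmod r$. We first show that $d(p+r)/r\ge m$.

If $\gamma=g$, then $r$ divides $dp$. Hence $d\ge r/g$, and the inequality follows.

Otherwise, $\lfloor n'g/r\rfloor$ and $\lfloor ng/r\rfloor$ are congruent modulo $g$. If they were equal, we would have both $d<r/g$ and $r\mid dp$, which is impossible. So they differ by at least $g$, and $d>(g-1)r/g\ge2r/3$. Since $p+r\ge6$, we get $d(p+r)/r>2(p+r)/3\ge m$.

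Finally, $h-h'=(C(n')-C(n))/r\ge dp/r$. Therefore

$$(h-\sigma n)-(h'-\sigma n')\ge d(p+r)/r\ge m .$$

This is a contradiction, because both terms on the left lie in $[0,m)$. ∎

Given one corridor per line, the *weight* of a slot is the sum of $1/w_i$ over the corridors that cover it. For the initial corridors, every weight is at most $\lambda$.

We use two standard probabilistic tools [14].

*Local lemma.* Consider countably many events, each determined by finitely many members of a family of independent, finite-valued random variables. Suppose that each event has probability at most $q$ and shares variables with at most $d$ events, itself included. If $eqd\le1$, some outcome avoids all the events. The countable case follows from the finite case by compactness.

*Chernoff bound.* If $X$ is a sum of independent $[0,1]$-valued variables and $EX=\mu$, then $\Pr[X\ge\mu+x]\le\exp(-x^2/(2\mu+2x/3))$. Taking $x=2\sqrt{\mu y}+y$ with $y>0$ gives

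$$\Pr\big[X>(\sqrt\mu+\sqrt y)^2\big]\le e^{-y}. \tag{4}$$

## IV. OPTIMALITY OF THE LATE RESERVATION POLICY

The policy operates on corridors of width 2 whose guides have increments in $[1,3/2]$. Put $T(n)=\lceil f(n)\rceil+1$. Row $n$ then has an *upper* cell $(n,T(n))$ and a *lower* cell $(n,T(n)-1)$, and

$$T(n+1)-T(n)\in\{1,2\},\qquad T(n+2)-T(n)\le3 .$$

Call row $n\ge1$ *steep* if $T(n)-T(n-1)=2$. Row 0 is not steep, and no two consecutive rows are steep.

**Definition (Late Reservation):** *Each line holds one reservation at a time. At the start, the lines reserve cells of row 0 in index order. When the slot of a reserved cell arrives, its line is served and at once reserves a cell of its next row. Cells are chosen as follows.*

*(i) If the new row is steep and the line was just served in a lower cell, it reserves the lower cell.*

*(ii) In every other case, it reserves the upper cell if that slot is unreserved, and the lower cell otherwise.*

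The policy can go wrong only by taking a lower cell whose slot is already reserved. To exclude this, call two cells of one line *linked* if they have the form $(n,h),(n,h-1)$ or the form $(n,h),(n+1,h+1)$. A *jam* consists of four corridor cells belonging to three distinct lines $i,j,j'$:

- two linked cells $x,x'$ of line $i$;
- a cell of line $j$ with the same slot as $x$;
- a cell of line $j'$ with the same slot as $x'$.

The next two lemmas narrow the initial corridors until no jam remains.

### A. Construction of the corridors

**Lemma-II:** *Let $\lambda\le1$ and $\sigma\ge1$, and let $L\ge2^{10}$ be an integer. Inside the initial corridors there are corridors such that:*

*(a) $w_i=m_i$ if $m_i\le2L$, and $L<w_i\le2L$ otherwise;*

*(b) all increments of the guides are within $4/L$ of $\sigma$;*

*(c) every slot has weight at most $\big(\sqrt\lambda+12\sqrt{(\ln L)/L}\,\big)^2$.*

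**Proof:** We perform stages $\ell=2^JL,\dots,2L,L$, where $J$ is so large that $m_i\le4\cdot2^JL$ for all $i$. Before stage $\ell$, all widths are at most $4\ell$. The stage halves the *wide* corridors, namely those with $w>2\ell$. This gives (a).

Suppose that all weights are at most $\beta\le4$ before stage $\ell$. We show that the stage can be carried out so that guide increments change by at most $2/\ell$ and all new weights are at most

$$\big(\sqrt\beta+3\sqrt{(\ln\ell)/\ell}\,\big)^2. \tag{5}$$

*Random halving.* Divide the rows into blocks of $\ell^3$ rows, numbered from 0. Divide each block into $\ell$ segments of $\ell^2$ rows. For each wide corridor and each $b\ge-1$, independently choose a uniform pair

$$(v_b,s_b)\in\{0,w/2\}\times\{1,\dots,\ell\}.$$

Within block $b$, let the shift $u(n)$ equal $v_{b-1}$ before segment $s_b$ and $v_b$ after it. In the $k$-th row of that segment, let $u(n)=v_{b-1}+k(v_b-v_{b-1})/\ell^2$.

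The new corridor has guide $f+u$ and width $w/2$. It lies inside the old one, and $|u(n+1)-u(n)|\le w/(2\ell^2)\le2/\ell$.

A given old cell lies in the selected segment with probability $1/\ell$. Conditional on lying outside it, the cell survives with probability exactly $1/2$. Its survival probability is therefore at most $1/2+1/\ell$.

*Weight of one slot.* Write the new weight of a slot as $\nu+X/\ell$, where $\nu$ is the contribution of the unchanged corridors. By Lemma-I, each wide corridor covers the slot through at most one cell. Hence $X$ is a sum of independent variables with values in $\{0,2\ell/w_i\}\subset[0,1]$. Its mean $\mu$ satisfies

$$\nu+\mu/\ell\le(1+2/\ell)\beta .$$

Call the slot *bad* if $X>(\sqrt\mu+\sqrt{7\ln\ell})^2$. By (4), this has probability at most $\ell^{-7}$. For a slot that is not bad, the square root of the new weight is at most

$$\sqrt{\nu+\frac\mu\ell}+\sqrt{\frac{7\ln\ell}{\ell}}\ \le\ \sqrt\beta+\frac2\ell+\sqrt{\frac{7\ln\ell}{\ell}}\ \le\ \sqrt\beta+3\sqrt{\frac{\ln\ell}{\ell}} .$$

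*Dependencies.* At most $4\ell\beta\le16\ell$ wide corridors cover a slot, so its bad event depends on at most $32\ell$ random pairs. Each pair affects at most $2\ell^3$ rows of at most $4\ell$ cells each. Each bad event thus shares variables with at most $256\ell^5$ events. Since $256e\,\ell^{-2}<1$, the local lemma gives an outcome with no bad slot. This proves (5).

*Summation.* Doubling $\ell\ge2^{10}$ multiplies $\sqrt{(\ln\ell)/\ell}$ by less than $3/4$. Over all stages, $\sqrt\beta$ therefore grows from $\sqrt\lambda$ by at most $12\sqrt{(\ln L)/L}\le1$. This maintains $\beta\le4$ and proves (c). The guide increments change by at most $\sum_\ell2/\ell\le4/L$ in total, which proves (b). ∎

**Lemma-III:** *Let $\kappa\ge2$ be an integer and let $\lambda\le2^{-46}\kappa^{-2}$. There are corridors of width 2, with guide increments in $[1,1+1/\kappa]$, that contain no jam.*

**Proof:** Apply Lemma-II with $L=2^{46}\kappa^2$ and $\sigma=1+1/(2\kappa)$. Since $m_i\ge1/\lambda\ge L$, all resulting widths lie in $[L,2L]$.

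Let $K$ be the largest number of corridor cells that share a slot. By Lemma-I and (c),

$$K\le2\big(1+12\sqrt{\ln L}\big)^2\le300\ln L\le9600\sqrt\kappa .$$

Here we used $25\le\ln L\le32+2\ln\kappa\le32\sqrt\kappa$. In particular, $K^2\le2^{27}\kappa$.

Put $H=4\kappa L$. For every line, choose the *knots* $u(0),u(H),u(2H),\dots$ independently and uniformly from $\{0,\dots,L-2\}$, and interpolate linearly between them. The corridor with guide $f+u$ and width 2 lies inside the previous one. Its guide increments differ from $\sigma$ by at most $4/L+L/H\le1/(2\kappa)$, as required.

A given cell survives exactly when $u(n)$ lies in a certain half-open interval of length 2. One of the two adjacent knots has coefficient at least $1/2$ in $u(n)$. Given the other knot, at most four of its values let the cell survive. The survival probability is therefore at most $4/(L-1)\le5/L$.

For each jam of the previous corridors, consider the event that all four of its cells survive. Three independent lines are involved, so this event has probability at most $(5/L)^3$.

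A cell is linked to at most four others. It therefore occurs in at most $4K^2$ jams as one of the linked pair, and in at most $4K^2$ jams as one of the other two cells. Each event depends on at most eight knots, and each knot affects at most $2H\cdot2L=16\kappa L^2$ cells. An event thus shares variables with at most

$$8\cdot16\kappa L^2\cdot8K^2\le2^{37}\kappa^2L^2$$

events. Since $125e<2^9$,

$$e\,(5/L)^3\cdot2^{37}\kappa^2L^2<2^{46}\kappa^2/L=1 .$$

By the local lemma, there is a choice of knots for which no jam survives. ∎

### B. Three attempts suffice

**Theorem-I:** *In the model of Sec. II, let $\kappa\ge2$ be an integer and let $\lambda\le2^{-46}\kappa^{-2}$. For all first arrival slots, there is a schedule that delivers every sample and has the following properties, the first sample of each line being excluded.*

*(a) Every sample uses at most three attempts.*

*(b) Any $N$ consecutive samples of a line use fewer than $(2+1/\kappa)N+2$ attempts in total.*

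**Proof:** Run Late Reservation on the corridors of Lemma-III. On entering a row that is not steep, $h$ increases by 0, 1 or 2. On entering a steep row, it increases by 1 or 2, because rule (i) excludes the move from a lower cell to an upper cell. In particular, every new reservation is for a future slot.

We claim that no slot is reserved twice. Otherwise, consider the first time that a line $i$ chooses a cell, say in row $n$, whose slot is held by another line $j'$. This must be the lower cell $(n,T(n)-1)$.

*Case 1: rule (ii) was used.* The slot of the upper cell $(n,T(n))$ is held by a line $j\ne i$. A line holds only one reservation, so $j\ne j'$. The two cells of row $n$ are linked. Together with the cells reserved by $j$ and $j'$, they form a jam.

*Case 2: rule (i) was used.* Row $n$ is steep, so row $n-1$ is not. Line $i$ therefore took the lower cell of row $n-1$ by rule (ii). At that time, the slot $\tau$ of the upper cell $(n-1,T(n-1))$ was held by a line $j\ne i$.

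The present slot is $\tau-r_i$, which precedes $\tau$. Hence $j$ still holds its reservation for $\tau$. The cell now being chosen is $(n,T(n-1)+1)$, whose slot is later than $\tau$, so $j'\ne j$. This cell is linked to $(n-1,T(n-1))$, and again we have a jam.

Both cases contradict Lemma-III, so the schedule is legal. Statement (a) follows from (3). Also by (3), samples $n+1,\dots,n+N$ use

$$N+h(n+N)-h(n)<N+f(n+N)-f(n)+2\le(2+1/\kappa)N+2$$

attempts, which is (b). ∎

### C. Both numbers are optimal

**Theorem-II:** *Let $a,b$ be coprime positive integers. Consider three lines with $D_i=1$ and*

$$(p_1,r_1)=(a,b),\qquad(p_2,r_2)=(b,a),\qquad(p_3,r_3)=(a,a+b).$$

*The following hold for all first arrival slots and every schedule.*

*(a) Let $t_0$ be a slot by which lines 1 and 2 have both made an attempt. In every interval $(t_0,t]$, their successful attempts outnumber their failed attempts by at most $a+b-1$.*

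*(b) Some line fails two attempts in a row infinitely often.*

Here every $g_i$ equals 1, and both loads tend to zero as $a,b\to\infty$. Thus no positive load bound allows "three" in Theorem-I(a) to be replaced by "two". Nor does any allow the coefficient of $N$ in Theorem-I(b) to be less than 2.

**Proof:** Put $S=a+b$. For $t\ge t_0$, let $z(t)$ be the first attempt slot of line 1 after $t$, minus that of line 2. Both slots lie in $(t,t+\max(a,b)]$, so $|z(t)|<S$.

Let $Z(t)$ be the number of successes minus the number of failures of these two lines in $(t_0,t]$. A success changes $z$ by $a$ for line 1 and by $-b$ for line 2. A failure changes it by $b$ and by $-a$, respectively. Since $b\equiv-a\pmod S$,

$$z(t)\equiv z(t_0)+aZ(t)\pmod S .$$

As $\gcd(a,S)=1$, there is $Z^*\in\{0,\dots,S-1\}$ with $z(t_0)+aZ^*\equiv0\pmod S$.

Whenever $Z(t)=Z^*$, we have $z(t)=0$. The two lines then make their next attempts in the same slot. At most one succeeds, so $Z$ does not increase. Since $Z(t_0)=0$ and $Z$ rises by at most one per slot, $Z(t)\le Z^*$ for all $t$. This proves (a).

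Suppose that (b) is false. Then all samples are delivered, and eventually each uses one or two attempts. Such a sample of line 1 or 2 contributes $+1$ or $0$ to $Z$, respectively, and at least $-1$ while it is unfinished. By (a), only finitely many samples of line 1 use one attempt.

Line 1 is therefore eventually served exactly every $S$ slots, and it occupies all late slots of one residue class modulo $S$. Consecutive service slots of line 3 differ by $a$ modulo $S$, so they visit that class infinitely often. This is a contradiction. ∎

### D. Heavier loads and common factors

**Theorem-III:** *If $\lambda\le1-\varepsilon$ with $0<\varepsilon<1$, there is a schedule that delivers every sample and uses $O(\varepsilon^{-2}\log(2/\varepsilon))$ attempts for each sample after the first of its line.*

**Proof:** Choose an integer $L\ge2^{10}$ of order $\varepsilon^{-2}\log(2/\varepsilon)$ with $12\sqrt{(\ln L)/L}\le\varepsilon/4$. Apply Lemma-II with $\sigma=2L+1$. Since $\sqrt\lambda\le1-\varepsilon/2$, every slot has weight at most $(1-\varepsilon/4)^2\le1-1/L$.

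Each width is an integer or exceeds $L$, so every row has at least $(1-1/L)w_i$ cells. Let each row spread one unit of mass evenly over the slots of its cells. By Lemma-I, no slot receives more than one unit. Hence any $k$ rows together cover at least $k$ slots.

By Hall's theorem for families of finite sets [15], we can choose one cell from every row with all slots distinct. The increments of $h$ differ from $\sigma$ by less than $2L+1$, so they lie in $[1,4L+1]$. By (3), at most $4L+2$ attempts are used. ∎

**Theorem-IV:** *For infinitely many $M$, there are networks of $M$ lines with $D_i=1$, $p_i=r_i$ and arbitrarily small $\rho$ that have the following property. For all first arrival slots and every schedule, some line infinitely often fails $2^{(1/2-o(1))\ln M/\ln\ln M}$ attempts in a row.*

**Proof:** We follow [12]. Let $M$ be the product of the first $\omega$ odd primes, and index the lines by $x=0,\dots,M-1$. For a large multiple $B$ of $M!$, put

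$$p_x=r_x=B(x+1)+1 .$$

Then $\rho\le M/B$. The periods are pairwise coprime: a prime dividing two of them divides $B(x-x')$ and hence $B$, whereas every period is 1 modulo $B$. Under any schedule, the attempts of line $x$ occur in the slots $\phi_x+kp_x$ with $k\ge0$.

Let $s_x\in[0,M)$ be the residue of $x^2$ modulo $M$. By the Chinese remainder theorem, there are arbitrarily large $t$ with $t+Bs_x\equiv\phi_x\pmod{p_x}$ for all $x$. For such $t$, the slots

$$t+k(B+1)+B(s_x+kx),\qquad0\le k<\xi, \tag{6}$$

are $\xi$ consecutive attempts of line $x$.

Fix $k$. The integer $s_x+kx$ lies in $[0,\xi M)$. Modulo a prime $q\mid M$ it equals $x^2+kx$, which takes $(q+1)/2$ values. Over all $x$ and $k$, the number of distinct slots in (6) is therefore at most

$$\xi^2\prod_{q\mid M}\frac{q+1}2\le\xi^2M\,2^{-\omega}(\omega+1).$$

If $\xi^2<2^\omega/(\omega+1)$, this is less than $M$, so some line fails all $\xi$ attempts. The prime number theorem gives $\omega=(1+o(1))\ln M/\ln\ln M$, which completes the proof. ∎

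## V. RESULTS AND DISCUSSION

Late Reservation lets attempts expire even when the channel is free. Some idling of this kind is necessary for Theorem-I, as the following example shows.

Take $D_i=1$ and a common retry period $r$. For a large $P>Mr$ coprime to $r$, put

$$p_i=P-(i-1)r,\qquad\phi_i=1+(i-1)r .$$

Every $g_i$ equals 1, and the load is arbitrarily small. A work-conserving policy serves each first sample on arrival. All second samples then arrive in slot $P+1$ and retry in the same slots, so one of them needs at least $M$ attempts. For HLF-D without deadline extensions, with ties broken by index, the pattern repeats every $P$ slots.

Table-I collects the bounds.

**TABLE-I. Worst-case attempts per sample at arbitrarily small offered load**

| Networks | Policies | Attempts |
|---|---|---|
| $g_i=1$ whenever $D_i=1$ | all offline policies | exactly 3 |
| $g_i=1$ whenever $D_i=1$ | work-conserving policies | at least $M$ |
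| arbitrary $g_i$ | all offline policies | unbounded in $M$ |

**NOTE I.** The lower bounds use one-slot deadlines, which are included in the parameter range of [1]. Longer deadlines can remove drops altogether. If $\rho\le2^{-48}$, Theorem-I applied to auxiliary lines with $D_i=r_i=1$ gives service gaps in $\{p_i,p_i+1,p_i+2\}$. So if all actual deadlines are at least three slots and the controller may choose the first arrival slots, no attempt need fail.

**NOTE II.** The constant $2^{-48}$ has not been optimized and is far below practical loads. Its significance is that it depends on neither $M$ nor the timing parameters. The corridors come from an existence argument, although the policy is simple once they are given.

## VI. CONCLUSION

For flow-lines with fixed timing on a reliable channel and small effective load, an offline controller needs exactly three attempts per sample in the worst case. The best guaranteed average tends to two as the load vanishes. The upper bound uses regeneration to shift the phases of the lines. The lower bound comes from two lines with interchanged sampling and retry periods, which can never pass each other. It remains open to find the largest effective load at which three attempts suffice, and to treat reset times that vary with the attempt number.
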